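\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{sectsty}
\sectionfont{\normalfont\scshape\centering}
\subsectionfont{\centering}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\bf Compromise-based Random Utility Models:\\
Short Proofs of Characterization and Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compromise on a preference sends its best $i$ alternatives to the bottom, in
reverse order. For choices observed on all the menus of a finite set,
\citet{Petralia} characterizes randomization over the compromises on a given
preference, both by a formula and by three axioms. I give a short,
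self-contained proof. Each menu cuts the preference into intervals, and removing
an item merges two of them. The axioms describe this merger, so they determine
all choices from those on the ground set. The proof also shows that one of the
three axioms implies the other two. Petralia's identification theorem, for three
or more alternatives, then follows with little extra work: its uniqueness part
needs only three menus.
\end{abstract}

\section*{Introduction}

A decision maker (DM) may have reasons to avoid exactly what she likes most.
\citet{Petralia} models this conflict by letting her demote a random number of
her favorite alternatives. The resulting stochastic choices are called
\textit{compromise-based Random Utility Models (RUMs)}. His main result describes
them by a formula, \textit{ordered composition}, and equivalently by three
axioms. He also determines when the DM's preference is identified. His proofs of
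the axiomatization and of identification take several pages each. This note
derives the same results from the pattern shown in the next example.

\begin{example}[\textit{Comfort vs emissions}]\label{EX}
A commuter ranks car, bus, tram and walking by comfort, as
$c\rhd b\rhd t\rhd w$. Emissions rank them the other way. With probabilities
$0.1$, $0.2$, $0.3$ and $0.4$ she follows, respectively, the rankings $cbtw$,
$btwc$, $twbc$ and $wtbc$. Here are her choices from three menus.
\begin{center}
\begin{tabular}{cccccc}
\hline
menu & $c$ & $b$ & $t$ & $w$ & blocks\\
\hline
$\{c,b,t,w\}$ & $0.1$ & $0.2$ & $0.3$ & $0.4$ & $c\mid b\mid t\mid w$\\
$\{c,t,w\}$   & $0.1$ & $0$   & $0.5$ & $0.4$ & $c\mid b\,t\mid w$\\
$\{c,t\}$     & $0.1$ & $0$   & $0.9$ & $0$   & $c\mid b\,t\,w$\\
\hline
\end{tabular}
\end{center}
In the last column the preference is cut after every available item except the
worst. Each available item collects the probability that its block has in the
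first row. Each removal erases one cut.
\end{example}

The note makes two contributions. First, it turns this pattern into a proof of
the characterization (Theorems~1 and~2 of \citealt{Petralia}), and finds that a
single axiom is enough. Second, it uses the same blocks to prove the
identification result (his Theorem~3), from which his Theorem~4 follows quickly.
No outside result is used.

Section~\ref{S:prelim} fixes the notation. Section~\ref{S:model} recalls the
model and states the results. Section~\ref{S:lit} compares the argument with
earlier work, and Section~\ref{S:end} concludes. The Appendix gives the proofs in
full.

\section{Preliminaries}\label{S:prelim}

Let $X$ be a finite set of $n\geq 1$ \textsl{items}. Its nonempty subsets are the
\textsl{menus}. For a strict linear order $\rhd$ on $X$, the best and the worst
item of a menu $A$ are $\max(A,\rhd)$ and $\min(A,\rhd)$. Whenever $\rhd$ is
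given, the items are numbered so that $x_1\rhd\cdots\rhd x_n$. Braces around
singletons are often omitted.

\begin{definition}
A \textit{stochastic choice} $\rho$ assigns to every menu $A$ a probability
distribution $\rho(\cdot,A)$ on $A$.
\end{definition}

Choice from the ground set has its own notation:
\[
p(S)=\sum_{x\in S}\rho(x,X)\quad\text{for }S\subseteq X,
\qquad X^*=\{x\in X\colon p(x)>0\}.
\]

\section{Compromise-based RUMs}\label{S:model}

Apart from Definition~\ref{D:blocks}, the definitions in this section are those
of \citet{Petralia}, in lighter notation.

\begin{definition}
For $0\leq i\leq n-1$, the \textit{$i$-th compromise} on a linear order $\rhd$ is
the linear order $\rhd_i$ that lists the items, from best to worst, as
\[
x_{i+1},\,x_{i+2},\dots,x_n,\;x_i,\,x_{i-1},\dots,x_1 .
\]
Let $Pr$ be a probability distribution on $\{\rhd_0,\dots,\rhd_{n-1}\}$. The pair
$(\rhd,Pr)$ is a \textit{justification (by compromise)} of $\rho$ if
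\[
\rho(y,A)=\sum_{i\colon \max(A,\rhd_i)=y}Pr(\rhd_i)
\]
for every menu $A$ and every $y\in A$. A stochastic choice that has a
justification is a \textit{compromise-based RUM}.
\end{definition}

\subsection{Characterization}

The first description of the model expresses every choice probability in terms
of $p$.

\begin{definition}\label{D:comp}
A linear order $\rhd$ \textit{composes} $\rho$ if, for every menu $A$ and every
$x_j\in A$,
\[
\rho(x_j,A)=\sum_{k\leq j}p(x_k)-\sum_{k\leq g}p(x_k)
+\mathbf{1}_{\{x_j=\min(A,\rhd)\}}\sum_{k>j}p(x_k).
\]
Here $g$ is the largest index smaller than $j$ with $x_g\in A$, and $g=0$ if
there is none. If some linear order composes $\rho$, then $\rho$ \textit{has an
ordered composition}.
\end{definition}

The second description concerns the removal of one item.

\begin{definition}\label{D:axioms}
Fix a linear order $\rhd$. Each of the following axioms on $\rho$ ranges over all
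menus $A$ and all distinct $x,y\in A$.
\begin{itemize}
\item \textit{Persistent compromise}: if $x\rhd y$ and no $z\in A$ satisfies
$x\rhd z\rhd y$, then $\rho(y,A\setminus x)=\rho(y,A)+\rho(x,A)$.
\item \textit{Minimal rewards}: if $x=\min(A,\rhd)$ and no $z\in A$ satisfies
$y\rhd z\rhd x$, then $\rho(y,A\setminus x)=\rho(y,A)+\rho(x,A)$.
\item \textit{Compromise-based centrality}: if some $z\in A$ satisfies
(a)~$y\rhd x\rhd z$, or (b)~$y\rhd z\rhd x$, or (c)~$x\rhd z\rhd y$, then
$\rho(y,A\setminus x)=\rho(y,A)$.
\end{itemize}
\end{definition}

The partitions of Example~\ref{EX} link the two descriptions.

\begin{definition}\label{D:blocks}
Given $\rhd$ and a menu $A$, cut the list $x_1,\dots,x_n$ immediately after each
item of $A$ other than $\min(A,\rhd)$. Each of the resulting $|A|$ intervals
contains exactly one item of $A$. The interval containing $y\in A$ is the
\textit{block} of $y$, written $I(y,A)$.
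\end{definition}

With $g$ as in Definition~\ref{D:comp}, the block of $x_j$ is
$\{x_{g+1},\dots,x_n\}$ if $x_j=\min(A,\rhd)$, and $\{x_{g+1},\dots,x_j\}$
otherwise. So $\rhd$ composes $\rho$ exactly when
\begin{equation}\label{E:blocks}
\rho(y,A)=p\bigl(I(y,A)\bigr)\qquad\text{for every menu $A$ and every $y\in A$.}
\end{equation}

\begin{theorem}\label{T:char}
Let $\rho$ be a stochastic choice and $\rhd$ a linear order on $X$. These four
statements are equivalent:
\begin{enumerate}[\rm(i)]
\item $(\rhd,Pr)$ is a justification of $\rho$ for some $Pr$;
\item $\rhd$ composes $\rho$;
\item $\rho$ satisfies the three axioms of Definition~\ref{D:axioms} with respect
to $\rhd$;
\item $\rho$ satisfies compromise-based centrality with respect to $\rhd$.
\end{enumerate}
When they hold, the only distribution satisfying {\rm(i)} is $Pr_{\rho,\rhd}$,
defined by $Pr_{\rho,\rhd}(\rhd_{k-1})=p(x_k)$ for $1\leq k\leq n$. In
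particular, the compromise-based RUMs are exactly the stochastic choices with an
ordered composition.
\end{theorem}

The last sentence is Theorem~1 of \citet{Petralia}, and the equivalence of
(i)--(iii) is his Theorem~2. Statement~(iv) is an addition. The three axioms are
described there as mutually independent, but the third implies the other two.

\subsection{Identification}

By Theorem~\ref{T:char}, the justifications of $\rho$ correspond one-to-one to
the orders that compose it. The next result says when there is only one.

\begin{theorem}\label{T:id}
Let $n\geq 3$, and let $\rho$ be a stochastic choice and $\rhd$ a linear order on
$X$. These two statements are equivalent:
\begin{enumerate}[\rm(i)]
\item $(\rhd,Pr_{\rho,\rhd})$ is the unique justification of $\rho$;
\item $\rhd$ composes $\rho$, and $X^*$ contains at least two items other than
$\min(X,\rhd)$.
\end{enumerate}
\end{theorem}

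The condition on $X^*$ holds exactly when either $|X^*|\geq 3$, or $|X^*|=2$ and
$\min(X,\rhd)\notin X^*$. This is the form it takes in Theorem~3 of
\citet{Petralia}.

\subsection{Degree of compromise}

\begin{definition}
The \textit{degree of compromise} $cp(\rho)$ of a compromise-based RUM $\rho$ is
the least value of $\max\{i\colon Pr(\rhd_i)>0\}$ over its justifications
$(\rhd,Pr)$. Moreover, $\rho$ \textit{has a $j$-th ordered composition} if
$\min(X^*,\rhd)=x_j$ for some order $\rhd$ that composes it.
\end{definition}

Theorem~4 of \citet{Petralia} is now a consequence of the two results above.

\begin{corollary}\label{C:degree}
Let $n\geq 3$, and let $\rho$ be a compromise-based RUM. Its degree of compromise
is $0$ when $|X^*|=1$. When $|X^*|\geq 2$, the degree equals $i$ exactly when
$\rho$ has an $(i+1)$-th ordered composition.
\end{corollary}

\section{Relation with the literature}\label{S:lit}

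\citet{Petralia} gives the only earlier proofs of these results that I know. The
model, the statements other than Theorem~\ref{T:char}(iv), and the distribution
$Pr_{\rho,\rhd}$ are his; he credits the axioms to a referee. He obtains the
formula of Definition~\ref{D:comp} from a computation in four cases. My proof
that (i) and (ii) of Theorem~\ref{T:char} are equivalent is essentially that
computation, with the cases absorbed into the blocks. The real saving concerns
the axioms. He verifies each of them separately by manipulating sums. For
sufficiency he rebuilds each $\rho(y,A)$ along a specially chosen chain of menus,
in three cases, one of which has four subcases. Here one erased cut gives all
three axioms. Sufficiency then needs no computation, because two solutions of a
recursion with the same initial value coincide.

\citet{Turansick} determines when a RUM, in the sense of \citet{BM}, is generated
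by a unique distribution over linear orders. The original proof of
Theorem~\ref{T:id} checks his criterion, and then uses five lemmas on the
compromises that two preferences can share. I replace all of this by evaluating
\eqref{E:blocks} on three menus. For the other direction I keep Petralia's
construction, which obtains a second justification by reversing a final segment
of the preference.

\citet{ABL} characterize single-crossing RUMs, a class that contains the
compromise-based ones, by monotonicity and a centrality axiom. The latter is the
forerunner of compromise-based centrality. Their theorem is not needed here.

The idea that a missing item passes its demand on to another item is familiar in
assortment planning. Examples are the one-way substitution model studied by
\citet{HJP} and the Markov chain model of \citet{BGG}. The recursion in the
Appendix is a rule of this kind.

\section{Concluding remarks}\label{S:end}

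A compromise-based RUM obeys one rule: a removed item leaves all its probability
to the next available item in the preference, or to the previous one if no
available item follows. Ordered composition is the solution of this recursion,
and the three axioms are its cases. The argument uses the assumption, also made
by \citet{Petralia}, that choices are observed on all menus. It does not address
incomplete datasets.

\section*{Appendix: Proofs}

\noindent\textbf{\large Proof of Theorem~\ref{T:char}}.
(i)$\Longleftrightarrow$(ii).
The order $\rhd_{k-1}$ selects the first item of $A$ among $x_k,\dots,x_n$, and
selects $\min(A,\rhd)$ if there is none. In other words, it selects $y$ exactly
when $x_k\in I(y,A)$. Hence $(\rhd,Pr)$ is a justification of $\rho$ if and only
if
\[
\rho(y,A)=\sum_{k\colon x_k\in I(y,A)}Pr(\rhd_{k-1})
\qquad\text{for every menu $A$ and every $y\in A$.}
\]
For $A=X$ the blocks are singletons, so this condition forces
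$Pr=Pr_{\rho,\rhd}$. For that distribution the condition is \eqref{E:blocks}.

\smallskip
\noindent(iii)$\Longleftrightarrow$(iv).
For $x\in A$ with $|A|\geq 2$, let the \textit{heir} $h$ of $x$ be the next item
of $A$ after $x$, or the previous one if $x=\min(A,\rhd)$. Persistent compromise
and minimal rewards together say that, for all such $A$ and $x$,
\begin{equation}\label{E:heir}
\rho(h,A\setminus x)=\rho(h,A)+\rho(x,A).
\end{equation}
Compromise-based centrality says that, for all such $A$ and $x$,
\begin{equation}\label{E:rest}
\rho(y,A\setminus x)=\rho(y,A)\qquad\text{for every }y\in A\setminus\{x,h\}.
\end{equation}
Indeed, if $x\neq\min(A,\rhd)$, then (a) and (b) together cover exactly the items
of $A$ before $x$, and (c) covers those after $h$. If $x=\min(A,\rhd)$, then only
(b) can occur, and it covers the items of $A$ before $h$. Probabilities sum to
one on both $A$ and $A\setminus x$, so \eqref{E:rest} implies \eqref{E:heir}.

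\smallskip
\noindent(ii)$\Longleftrightarrow$(iii).
Removing $x$ from $A$ erases exactly one cut: the cut after $x$ if
$x\neq\min(A,\rhd)$, and the cut after $h$ otherwise. In both cases the blocks of
$x$ and $h$ merge, and the other blocks do not change. So the stochastic choice
$\sigma(y,A)=p(I(y,A))$ satisfies \eqref{E:heir} and \eqref{E:rest}. Since (ii)
says that $\rho=\sigma$, it implies (iii).

Conversely, suppose that $\rho$ also satisfies \eqref{E:heir} and \eqref{E:rest}.
These equations determine the probabilities on $A\setminus x$ from those on $A$.
Now $\rho$ and $\sigma$ agree on $X$, and every menu is reached from $X$ by
removing one item at a time. Thus $\rho=\sigma$. \qed

\bigskip
\noindent\textbf{\large Proof of Theorem~\ref{T:id}}.
(ii)$\Longrightarrow$(i).
By Theorem~\ref{T:char}, it suffices to show that no order $\rhd'\neq\rhd$
composes $\rho$. Suppose that one does. Let $T$, possibly empty, be the set of
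items in the longest initial segment on which the two lists coincide. Let
$u\neq v$ be the items that come next in $\rhd$ and in $\rhd'$, respectively.
Apply \eqref{E:blocks}, for both orders, to three menus.
\begin{enumerate}[1.]
\item In the menu $X\setminus T$, the block of $u$ is $T\cup u$ under $\rhd$, and
$\{u\}$ under $\rhd'$. Hence $p(T)=0$.
\item In the menu $\{u,v\}$, the block of $u$ under $\rhd$ is $T\cup u$, and the
block of $v$ under $\rhd'$ is $T\cup v$. Hence
$1=\rho(u,\{u,v\})+\rho(v,\{u,v\})=p(u)+p(v)$. By (ii), it follows that
$X^*=\{u,v\}$ and that $v$ differs from $x_n=\min(X,\rhd)$.
\item In the menu $\{v,x_n\}$, the block of $v$ under $\rhd$ contains $u$ and
$v$, so $v$ is chosen with probability $1$. Under $\rhd'$ its block is $T\cup v$,
because $x_n\notin T$. So $v$ is chosen with probability $p(v)<1$, a
contradiction.
\end{enumerate}

\noindent(i)$\Longrightarrow$(ii).
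By Theorem~\ref{T:char}, $\rhd$ composes $\rho$. If (ii) fails, then
$X^*\subseteq\{x_j,x_n\}$ for some $j<n$, so $Pr_{\rho,\rhd}$ is concentrated on
$\{\rhd_{j-1},\rhd_{n-1}\}$. Let $\rhd'\neq\rhd$ be the order
\[
x_1,\dots,x_{j-1},\;x_n,\,x_{n-1},\dots,x_j .
\]
Then $\rhd'_{j-1}$ is the list $x_n,\dots,x_1$, which is $\rhd_{n-1}$. Likewise
$\rhd'_{n-1}$ is the list $x_j,\dots,x_n,x_{j-1},\dots,x_1$, which is
$\rhd_{j-1}$. The same two orders with the same weights therefore give a
justification of $\rho$ based on $\rhd'$, contrary to (i). \qed

\bigskip
\noindent\textbf{\large Proof of Corollary~\ref{C:degree}}.
If $|X^*|=1$, then by Theorem~\ref{T:char} a justification puts all its weight on
one linear order. That order is the $0$-th compromise on itself, so
$cp(\rho)=0$.

Let $|X^*|\geq 2$. For an order $\rhd$ that composes $\rho$, let $j$ be the
position of $\min(X^*,\rhd)$ in its list. The largest $i$ with
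$Pr_{\rho,\rhd}(\rhd_i)>0$ is $j-1$. So it suffices to show that $j$ is the same
for all composing orders. If there are several, Theorem~\ref{T:id} shows that the
worst item of each lies in $X^*$, so $j=n$ for all of them. \qed

\end{document}
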